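# Identifying Stable Feedback Models with Monotone Noise from Confounder Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal mechanisms that shift together across contexts may indicate a hidden confounder or a feedback loop. We show that shifts of the confounders themselves can separate the two and identify the whole causal model. We study smooth, stable, possibly cyclic structural equations that are strictly increasing in scalar noises with an arbitrary joint density. A baseline and finitely many shifted sets of mechanisms, with unknown targets, are each observed under the same few noise distributions.

With one noise distribution, one shift per variable never identifies a two-variable system. With two whose likelihood ratio is monotone, it does, provided each shifted mechanism crosses its baseline. Two such distributions suffice for any number $n$ of variables if the mechanisms are analytic and each variable has $n$ non-degenerate shifts known to share a target. For smooth mechanisms, $m+1$ generic distributions and one faithful crossing shift per variable suffice when feedback components have at most $m$ variables. With $n+1$ generic distributions, about $\log_2 n$ suitably targeted shifts without spurious invariants suffice, and this number is optimal. In each case the graph, the targets, and all interventional and counterfactual distributions are unique among the models of the respective class with the fewest shifts.

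## 1 INTRODUCTION

Cells, markets and ecosystems regulate themselves, and we rarely measure everything that acts on them. To predict the result of an intervention in such a system, we have to account for both feedback and hidden common causes.

Data from several contexts help with the second problem. Mameche et al. (2024) detect a confounder by the joint shifts it induces in the observed mechanisms of its children. Their theory assumes an acyclic graph, and their case study shows what this leaves open. On the signalling data of Sachs et al. (2005), their method consistently reports the proteins Raf and Mek as confounded. As they point out, a feedback loop or an off-target drug effect could explain the same evidence. Can shifts tell us which explanation is right, and how strongly each variable acts on the other?

Existing answers for confounded loops assume linear equations, return an equivalence class, or require completeness conditions or continuous instruments of a special form (Section 5). We give an answer from finitely many contexts, without a parametric form for the mechanisms or the confounding.

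The idea is to use the shifting confounder as a label. Take two populations that differ only in their hidden variables. Their likelihood ratio at an observation depends only on the noise of the observed unit, so a unit has the same ratio whichever mechanisms are in force. Enough such ratios match units across experiments, although no unit is measured twice. A mechanism shift then moves each unit while keeping all other equations satisfied. We can therefore recover the noise of an equation as a conserved quantity.

**Contributions** For stable equations with monotone scalar noise, we show that a fixed confounder obstructs identification already for two variables (Theorem 3.1). When hidden shifts are crossed with mechanism shifts and both are informative, the true model is the unique explanation with the fewest mechanism shifts (Theorem 3.2). We give generic or explicit conditions for this and determine the least number of mechanism regimes. For analytic mechanisms with enough non-degenerate shifts, a single monotone hidden shift identifies loops of any size (Theorem 3.3). Finally, with three or more generic noise distributions, the kind of shift that separates two contexts can be read from the data (Proposition 3.2). All results concern population distributions.

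## 2 PROBLEM AND ASSUMPTIONS

We first define the models and then state what we need from the shifts.

### 2.1 Problem Setting

We observe real variables $X=(X_1,\dots,X_n)$ with $n\ge2$. The mechanisms are in one of the *regimes* $t=0,\dots,k$, where $t=0$ is the baseline. Smooth means $C^\infty$.

**Assumption 1 (Monotone Noise)** *In regime $t$ we have $X_i=f_i^t(X_{-i},U_i)$, where $f_i^t$ is smooth, $\partial f_i^t/\partial u_i>0$, and $f_i^t(x_{-i},\cdot)$ maps $\mathbb R$ onto $\mathbb R$.*

The parents of $X_i$ are the variables on which $f_i^t$ depends. Cycles are allowed. Solving equation $i$ for its noise gives $U_i=g_i^t(X)$, and we write $G_t=(g_1^t,\dots,g_n^t)$.

**Assumption 2 (Stability)** *There is a nonnegative matrix $L$ with spectral radius below one such that $|\partial f_i^t/\partial x_a|\le L_{ia}$ everywhere, for all $t$ and $a\ne i$.*

The equations then have a unique solution, also after hard interventions, and each $G_t$ is a diffeomorphism of $\mathbb R^n$.

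### 2.2 Hidden Shifts and Mechanism Shifts

Confounders act by making the noises dependent. We do not restrict their number, their type, or the dependence they induce. Their distribution is in one of the *hidden regimes* $\lambda=0,\dots,N-1$.

**Assumption 3 (Crossed Shifts)** *The maps $G_t$ are distinct. There is a context for each pair $(\lambda,t)$. In it, $U$ has a positive smooth density $q_\lambda$ on $\mathbb R^n$, and $X=G_t^{-1}(U)$.*

An example is a panel of donors or cell lines that all receive the same treatments. If the two kinds of regime are drawn independently from finite sets, every pair eventually occurs. Until Section 3.5, we know which contexts share a regime.

A *model* is anything that satisfies Assumptions 1–3. Its *targets* in regime $t$ are $I_t=\{i:g_i^t\ne g_i^0\}$, and its number of shifts is $\sum_t|I_t|$. The targets are unknown.

Two models *agree* if they give the same distribution of $X$ in every context. They are *equivalent* if they differ only by increasing diffeomorphisms $U_i\mapsto\varphi_i(U_i)$ that are the same in all contexts. Equivalent models have the same graph, targets, and interventional and counterfactual distributions. They also have the same dependence among the noises, and hence the same confounding.

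**Problem Statement.** Given the distribution of $X$ in each context, determine the model up to equivalence.

### 2.3 Informative Shifts

Fix an ordered partition of the variables into *blocks*. A model *respects* it if no variable has a parent in a later block, in any regime. Every model respects the partition with a single block.

A diffeomorphism of $\mathbb R^n$ is *triangular* if two conditions hold. For each $b$, the first $b$ blocks of the map and of its inverse depend only on the first $b$ blocks of the argument. Also, the diagonal blocks of its Jacobian have positive determinant. Triangular maps form a group, which contains every $G_t$ of a model that respects the partition.

**Assumption 4 (Rigid Hidden Shifts)** *The identity is the only triangular map that preserves every $q_\lambda$.*

We describe a mechanism shift by the map $S_t=G_t\circ G_0^{-1}$. Its fixed points are the units whose outcome the shift does not change. It preserves $u_j$ for $j\notin I_t$, so it acts on the *leaves* on which these coordinates are constant. We ask that it conserves nothing else.

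**Assumption 5 (Effective Mechanism Shifts)** *For each $t$, every smooth $\chi:\mathbb R^n\to\mathbb R$ with $\chi\circ S_t=\chi$ satisfies $\partial_i\chi=0$ for all $i\in I_t$.*

The last condition is that of Hyttinen et al. (2012) for linear models.

**Assumption 6 (Pair Condition)** *For all $i\ne j$, some regime targets $i$ but not $j$.*

Each result below says which of Assumptions 4–6 it uses.

## 3 IDENTIFYING FEEDBACK FROM CONFOUNDER SHIFTS

We first show what goes wrong without hidden shifts, and then how they resolve the problem. All proofs are in Appendix A.

### 3.1 A Fixed Confounder Is Not Enough

Consider the loop $X_1=aX_2+U_1$, $X_2=bX_1+U_2$ with $0<|ab|<1$ and independent Gaussian noises. Then

$$\operatorname{Var}(X_1)=\frac{\sigma_1^2+a^2\sigma_2^2}{(1-ab)^2},\qquad \operatorname{Var}(X_2\mid X_1)=\frac{\sigma_1^2\sigma_2^2}{\sigma_1^2+a^2\sigma_2^2}.$$

A change of $\sigma_2$ alone shifts both $P(X_1)$ and $P(X_2\mid X_1)$, just as a confounder would. Once we allow both feedback and confounding, even the full distributions leave the model open.

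**Theorem 3.1 (Fixed Confounder)** Let $n=2$ and $N=1$, and let each regime $t\ne0$ have one target. Write $q=q_0$, and let $\rho_t$ be the density of $G_0(X)$ in regime $t$. Suppose that for some $w_0$ the functions $(\rho_t-q)(\cdot,w_0)$ with $I_t=\{1\}$ are linearly independent. This always holds if exactly one regime targets $X_1$. Then some model with the same targets agrees with the true one and is not equivalent to it.

The number of regimes may be arbitrarily large here, and knowing the targets does not help.

### 3.2 Hidden Shifts Match Units across Contexts

The density in context $(\lambda,t)$ is $q_\lambda(G_t(x))\det DG_t(x)$. The Jacobian cancels in a ratio,

$$\frac{p^{\lambda,t}(x)}{p^{0,t}(x)}=\frac{q_\lambda}{q_0}\big(G_t(x)\big).$$

This is the label described in the introduction. Under Assumption 4, exactly one triangular map carries the baseline distribution to that of regime $t$ in all hidden regimes at once. It is $G_t^{-1}\circ G_0$, which sends a unit's baseline outcome to its counterfactual outcome.

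We call the hidden shift *monotone* if no partial derivative of $r=q_1/q_0$ vanishes anywhere. We call a property of the hidden regimes *generic* if it holds almost surely after the arbitrarily small random perturbation of Appendix A.1, applied to any positive Schwartz densities.

**Lemma 3.1 (Rigidity)** Let every block have at most $m$ variables. Assumption 4 holds

- (a) always, if $m=1$;
- (b) if $n=2$ and the hidden shift is monotone;
- (c) generically, if $N\ge m+1$.

### 3.3 Noises Are the Conserved Quantities

We next give sufficient conditions for Assumption 5.

**Lemma 3.2 (Effective Shifts)** Regime $t$ satisfies Assumption 5 in either of the following cases.

- (a) It has one target and *crosses* the baseline: on a dense set of leaves, the fixed points of $S_t$ form a nonempty, nowhere dense set.
- (b) On every leaf, $S_t$ or its inverse has a globally attracting fixed point.

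It satisfies Assumption 5 for analytic $\chi$ in a third case.

- (c) The map $S_t$ is analytic and has a fixed point at which no nonempty product of its eigenvalues along the leaf, with repetitions allowed, equals one.

Case (a) includes a change of the noise scale. Case (b) includes strong knock-downs of any set of targets. Indeed, suppose the noise is additive and we multiply the targeted right-hand sides by a small $\delta>0$. The solution then has derivatives $O(\delta)$ in the targeted noises, so $S_t^{-1}$ contracts every leaf.

Our first main result requires nothing of a competing model beyond the blocks.

**Theorem 3.2 (Identifiability)** Let $M$ respect the blocks and satisfy Assumptions 4–6. Let $M'$ be any model that respects the blocks and agrees with $M$. Then $|I_t'|\ge|I_t|$ for all $t$. If $M'$ has no more shifts than $M$, the two models are equivalent. If both have analytic mechanisms, Assumption 5 is needed only for analytic $\chi$.

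With Lemma 3.1(b), this settles the bivariate case. Given one crossing shift per variable, one hidden regime never suffices, and two with a monotone ratio always do.

For larger systems we can learn the blocks. Take the graph to be the union over all regimes. Call a shift of $X_i$ *faithful* if it changes the marginal of $X_i$ and of each of its descendants, each in some hidden regime.

**Corollary 3.1 (Single Targets)** Consider the models in which every regime $t\ne0$ is a faithful shift of one variable and every variable is shifted. Let $M$ be such a model that satisfies Assumption 5, and Assumption 4 for its strongly connected components in a topological order. Then every model in this class that agrees with $M$ is equivalent to it.

If the components have at most $m$ variables, this needs $m+1$ generic hidden regimes and $(m+1)(n+1)$ contexts in all. With more hidden regimes, we can use a single block and allow off-target effects.

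**Corollary 3.2 (Multiple Targets)** Let $N\ge n+1$ and let Assumptions 5 and 6 hold. For generic hidden regimes, the true model is, up to equivalence, the unique agreeing model with the fewest shifts. Assumption 6 can be met with $k$ shifted regimes if and only if $n\le\binom{k}{\lfloor k/2\rfloor}$. If each regime targets each variable independently with probability $p$, it fails with probability at most $n^2(1-p(1-p))^k$.

Neither condition on the mechanism shifts can be dropped.

**Proposition 3.1 (Necessity)** Let the derivatives $\partial_ig_i^t$ be bounded above and away from zero. Suppose a smooth $\chi$ with bounded gradient is invariant under every $S_t$ with $j\notin I_t$, and is not a function of $u_j$ alone. Then some model with no more shifts agrees with the true one and is not equivalent to it.

If Assumption 6 fails for $(i,j)$, we can take $\chi=u_i$. The bound on $k$, about $\log_2n$, is therefore optimal for any number of hidden regimes. If the only shift of $X_i$ adds a constant $c$ to its additive noise, we can take $\chi=\sin(2\pi u_i/c)$.

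### 3.4 One Hidden Shift Suffices for Large Loops

A low-dimensional confounder need not be rigid. Let $U_i=\beta_iZ+\varepsilon_i$ with all $\beta_i\ne0$ and independent standard Gaussian $\varepsilon_i$. For $n\ge3$, rotations about $\beta$ preserve the law of $U$ whatever the law of $Z$, so Assumption 4 fails for a single block.

Now reweight the law of a nonconstant $Z$ by a bounded, positive, strictly increasing function $w$ of mean one. Then $\partial_ir=\beta_i\operatorname{Cov}(w(Z),Z\mid U=u)\ne0$, so this hidden shift is monotone. We show that one such shift is enough if we have more mechanism shifts.

Consider $n$ regimes with the single target $i$ whose maps $S_t$ have a common fixed point $u^*$. Near $u^*$, use the coordinates

$$h=r(u)-r(u^*),\qquad y=u_{-i}-u^*_{-i}.$$

In these coordinates, the differential of $S_t^{-1}$ at $u^*$ has the form $(h,y)\mapsto(a_th+b_t\cdot y,\;y)$ with $a_t>0$. We call the regimes a *non-degenerate group* if, for every integer $l\ge1$, the $n$ vectors

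$$\big(b_t,\;1-a_t^{-l}\big)\in\mathbb R^n$$

are linearly independent.

A common fixed point solves $n$ equations in $n$ unknowns. It exists, for example, for affine mechanisms with generic coefficients, and it persists under small smooth perturbations. The independence condition holds for almost all gradients of the shifted mechanisms at that point. This lets the shifted mechanisms depend on all variables, while the baseline graph may be sparse.

**Theorem 3.3 (One Hidden Shift)** Let $N=2$. Consider the models with analytic mechanisms and a monotone hidden shift. Let $M$ be such a model whose shifted regimes form $n$ non-degenerate groups, one for each variable. Let $M'$ be any such model that agrees with $M$ and in which the regimes of each of these groups share a single target. Then $M'$ is equivalent to $M$.

The noise densities need only be smooth, and we need not know which variable a group targets. The proof uses that the one available label locates the unaffected unit $u^*$. Around that unit, conservation of probability mass supplies the missing equations.

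### 3.5 Unlabeled Contexts

We finally drop the knowledge of which contexts share a regime. The *affinity* of two contexts is $\int\sqrt{pp'}$. For $(\lambda,t)$ and $(\lambda',t')$, it depends only on $q_\lambda$, $q_{\lambda'}$ and $G_{t'}\circ G_t^{-1}$. A pure hidden shift therefore has the same affinity in every mechanism regime.

We call the affinities *faithful* if two pairs of distinct contexts have equal affinity only when they involve the same set of hidden regimes. If this set has two elements, we also require the same map $G_{t'}\circ G_t^{-1}$, with both pairs ordered by hidden regime.

**Proposition 3.2 (Recovering the Regimes)** Faithful affinities are generic. Suppose they hold together with Assumption 5 and $N\ge3$. Sort the pairs of contexts into classes of equal affinity. The classes that cover the most contexts are exactly the sets $\{\{(\lambda,t),(\lambda',t)\}:0\le t\le k\}$ with $\lambda\neq\lambda'$. They determine which contexts share a hidden regime and which share a mechanism regime.

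## 4 DISCOVERING THE MODEL FROM ITS CONTEXTS

Under the assumptions of Corollary 3.1 or 3.2, the following procedure recovers the model from the population distributions. It needs one context that is known to be at baseline.

**Algorithm 1**

1. If the regimes are not given, recover them by Proposition 3.2, under its conditions.
2. Use a single block, or find the blocks from the changes of marginals as in the proof of Corollary 3.1.
3. For each $t$, find the triangular map $T_t$ that carries the baseline distribution to that of regime $t$ in every hidden regime.
4. Find the maximal sets of regimes whose maps $T_t$ share a nonconstant smooth invariant. For each, choose a common invariant $\gamma$ that maps onto $\mathbb R$ and has no critical point.
5. Number these functions to maximize $\prod_j|\partial_j\gamma_j|$ at any one point, and choose signs so that $\partial_j\gamma_j>0$.
6. Return $G_0=(\gamma_1,\dots,\gamma_n)$ and $G_t=G_0\circ T_t^{-1}$.

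By Assumption 5, the common invariants of a set of regimes are the functions of those $g_j^0$ that none of them targets. By Assumption 6, the maximal sets in step 4 are thus the $n$ sets $\{t:j\notin I_t\}$, and each yields one $g_j^0$ up to reparametrization. Step 5 is correct by inequality (1) in the appendix.

## 5 RELATED WORK

Our starting point is the use of hidden shifts by Mameche et al. (2024). Karlsson and Krijthe (2023) and Reddy and Balasubramanian (2024) also detect confounding across contexts, and Nanavati et al. (2026) distinguish it from selection. These works assume acyclic graphs. Reading ancestry from changed marginals goes back to Tian and Pearl (2001), and we take the principle of minimizing the number of shifts from Perry et al. (2022).

Linear models with cycles and confounders are identified from hard interventions under the pair condition (Hyttinen et al., 2012), whose link to Sperner's theorem is known (Hyttinen et al., 2013). They are also identified from additive shifts with unknown targets (Rothenhäusler et al., 2015). Orienting loops by stability appears there and in Lacerda et al. (2008). For nonlinear cyclic models, Forré and Mooij (2018) and Mooij et al. (2020) use conditional independence, and Sethuraman and Fekri (2025) use likelihood. Turkoglu et al. (2026) allow soft interventions with unknown targets under independent additive noise. The guarantees for these nonlinear methods concern Markov equivalence classes.

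Assumption 1 describes the nonseparable simultaneous equations of econometrics, whose identification is delicate (Benkard and Berry, 2006; Matzkin, 2008). Known results use continuous instruments that enter through an index (Matzkin, 2015; Berry and Haile, 2018), or completeness conditions (Chernozhukov and Hansen, 2005). For triangular systems, Torgovitsky (2015) and D'Haultfœuille and Février (2015) show that discrete instruments suffice, and Gunsilius (2023) treats multivariate treatments by optimal transport. Lemmas 3.1(a) and 3.2(a) are their matching and iteration arguments, and Lemma 3.2(c) is Poincaré's non-resonance argument. With feedback, the triangular matching is unavailable, and we replace it by hidden shifts.

Crossing populations with outcome functions is the design of Athey and Imbens (2006). That several distributions can rule out measure-preserving maps is used by Xi and Bloem-Reddy (2023) and Shrestha and Fu (2024). Kholodenko et al. (2002) recover network wiring from responses to perturbations, and Brehmer et al. (2022) learn acyclic models from paired observations. We are not aware of an earlier result that identifies nonseparable cyclic models with unrestricted noise dependence from finitely many unpaired distributions.

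## 6 DISCUSSION & CONCLUSION

For stable equations with monotone noise, a shifting confounder can make a feedback model identifiable where a fixed one leaves it open. Under our assumptions, the three explanations proposed for Raf and Mek concern different identified objects. Feedback appears in the graph, confounding in the dependence of the noises, and an off-target effect in the target sets.

These assumptions are substantial. Hidden variables must enter each equation through one scalar, the two kinds of shift must be crossed, and a single location shift per variable is not enough. We give no finite-sample guarantees or experiments, and Theorem 3.3 relies on analytic continuation. We do not know whether one hidden shift suffices for large loops with merely smooth mechanisms, or with shifts that keep sparse parent sets.

## A Proofs

### A.1 Preliminaries

For a diffeomorphism $S$ and a density $q$, we write $S^*q=(q\circ S)\,|\det DS|$. We repeatedly use that an increasing bijection of an interval that preserves a finite measure with positive density is the identity.

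**Stability.** By Assumption 2, every subsystem of the equations is a contraction in a weighted maximum norm, and so has a unique solution. The Jacobian $J=DG_t$ equals a positive diagonal matrix times $I-D_xf^t$. Every principal submatrix of $D_xf^t$ has spectral radius below one, so all principal minors of $J$ are positive. This gives the properties of $G_t$ stated in Section 2.

Moreover, $|J_{ia}|\le L_{ia}J_{ii}$ for $a\ne i$, and the product of $L$ along any cycle is below one. Hence

$$\prod_i|J_{i\sigma(i)}|<\prod_iJ_{ii}\qquad\text{for every permutation }\sigma\ne\mathrm{id}.\tag{1}$$

**Lemma A.1** Suppose two models satisfy $g_j'^0=\varphi_j\circ g^0_{\pi(j)}$ for all $j$, with smooth $\varphi_j$ and a permutation $\pi$. Then $\pi=\mathrm{id}$, and each $\varphi_j$ is an increasing diffeomorphism of $\mathbb R$.

*Proof.* Each $\varphi_j$ is a diffeomorphism because $G_0'\circ G_0^{-1}$ is one. The rows of $DG_0'$ are nonzero multiples of those of $DG_0$, permuted by $\pi$. By (1), the diagonal is the unique permutation with the largest absolute product in both matrices. So $\pi=\mathrm{id}$. Both diagonals are positive, so each $\varphi_j$ is increasing. □

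**Generic hidden regimes.** For each nonempty $B\subseteq\{1,\dots,n\}$, fix functions $\phi_{B,1},\phi_{B,2},\dots$ with dense span in $C_c^\infty(\mathbb R^B)$. Scale them so that $\phi_{B,s}$ and its derivatives up to order $s$ are bounded by $2^{-s}$. For any fixed $\delta>0$, a *random field* on $\mathbb R^B$ is $\delta\sum_sA_s\phi_{B,s}$, with independent $A_s$ uniform on $[-1,1]$.

A random field has bounded derivatives of all orders. Its values and gradients at finitely many distinct points have a joint density, since finitely many of the $A_s$ already map linearly onto them. Given positive Schwartz densities $\bar q_\lambda$, we take independent random fields $\xi_{\lambda,B}$ and $\eta_B$ and put

$$q_\lambda\;\propto\;\bar q_\lambda\exp\sum_B\big(\xi_{\lambda,B}(u_B)+\eta_B(u_B)\big).$$

These are again positive Schwartz densities, so their marginals are smooth and positive.

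### A.2 Proof of Theorem 3.1

We have $\rho_t=S_t^*q$. If $I_t=\{1\}$, then $S_t(u)=(s_t(u),u_2)$, and $s_t$ is increasing in $u_1$ because $\det DS_t>0$. If $\rho_t=q$, then $S_t$ is the identity on almost every horizontal line, and hence everywhere. So $\rho_t\ne q$, which proves the claim about a single regime.

*Bending the second noise.* Let $p$ regimes target $X_1$. By linear independence, there are $b_1,\dots,b_p\in C_c^\infty(\mathbb R)$ for which the matrix with entries $\int b_l\,(\rho_t-q)(\cdot,w_0)$ is invertible. Choose $b_0\in C_c^\infty(\mathbb R)$ outside their span. For $c=(c_0,\dots,c_p)$ and $I_t=\{1\}$, put

$$\Gamma_t(w,c)=\int\!\!\int_w^{\,w+\sum_lc_lb_l(u_1)}(\rho_t-q)(u_1,v)\,dv\,du_1 .$$

We have $\Gamma_t(w,0)=0$. By the implicit function theorem, the equations $\Gamma_t=0$ determine $c_1,\dots,c_p$ as smooth functions of $(w,c_0)$ near $(w_0,0)$, and these vanish when $c_0=0$.

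Take $c_0=\epsilon\beta(w)$ for a bump function $\beta$ supported near $w_0$, and put $\alpha(u_1,w)=\sum_lc_l(w)b_l(u_1)$. This function is nonzero, is supported in a fixed compact set, and tends to zero with all derivatives as $\epsilon\to0$. For small $\epsilon$, the map $\Psi(u_1,w)=(u_1,w+\alpha)$ is a diffeomorphism. Differentiating $\Gamma_t(w,c(w))=0$ in $w$ gives

$$\int(\Psi^*\rho_t-\rho_t)\,du_1=\int(\Psi^*q-q)\,du_1 .\tag{2}$$

*The competing model.* Put $q'=\Psi^*q$. For the baseline and for the regimes that target $X_2$, put $G_t'=\Psi^{-1}\circ G_t$. This reproduces their distributions and targets.

For $I_t=\{1\}$, define $s_t'(u_1,w)$ by

$$\int_{s_t}^{s_t'}q'(v,w)\,dv=\int_{-\infty}^{u_1}(\Psi^*\rho_t-\rho_t)(v,w)\,dv-\int_{-\infty}^{s_t}(q'-q)(v,w)\,dv,$$

where $s_t=s_t(u_1,w)$. By (2), the right side vanishes outside a fixed compact set. It also tends to zero in $C^1$. Since $q'>0$, the function $s_t'$ exists and is smooth for small $\epsilon$. It equals $s_t$ outside that set and tends to $s_t$ in $C^1$.

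Differentiating in $u_1$ and using $\rho_t=q(s_t,w)\,\partial_1s_t$ gives $q'(s_t',w)\,\partial_1s_t'=\Psi^*\rho_t$. So $S_t'=(s_t',w)$ satisfies $S_t'^*q'=\Psi^*\rho_t$. Hence $G_t'=S_t'\circ G_0'$ reproduces the distribution of regime $t$ and targets only $X_1$.

Every $G_t'$ equals $G_t$ outside a fixed compact set and tends to it in $C^1$. For small $\epsilon$, Assumptions 1–3 therefore hold with a slightly larger $L$. Finally, $\alpha$ depends on $u_1$, so $g_2'^0$ is not a function of $g_2^0$. □

### A.3 Proof of Lemma 3.1

Let $\Phi$ be triangular and preserve every $q_\lambda$. Suppose by induction that it is the identity on all blocks before block $B$. Its restriction to the blocks up to $B$ preserves the marginals on these blocks. For a value $v$ of the earlier blocks, the diffeomorphism $\psi=\Phi_B(v,\cdot)$ thus preserves the conditional densities $\kappa_\lambda$ of $U_B$ given $v$. This holds for almost every $v$, and for every $v$ when the marginals are smooth.

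(a) Here $\psi$ is increasing, so it is the identity for almost every $v$. Continuity gives the claim.

(b) By (a), we may assume that there is one block. The map $\Phi$ preserves $r$. Since $r$ is strictly monotone in both coordinates, each level set is a connected curve, namely a graph over an interval. Now

$$q_0\,du_1\wedge du_2=dr\wedge\frac{q_0}{\partial_1r}\,du_2 ,$$

and $\Phi$ preserves this form. On each level curve it therefore preserves the orientation and the measure $q_0\,|du_2|/|\partial_1r|$. This measure is finite on almost every level curve, so $\Phi$ is the identity on a dense set.

(c) Fix $v$ and a point $w\in\mathbb R^B$, and let $d=|B|\le N-1$. Condition on all fields except the $\xi_{\lambda,B}$ and $\eta_B$. Then $\kappa_\lambda$ is proportional to a fixed positive smooth function times $\exp(\xi_{\lambda,B}+\eta_B)$. Put

$$\ell=\big(\log(\kappa_\lambda/\kappa_0)\big)_{\lambda=1}^d,\qquad V=|\det D\ell|/\kappa_0 .$$

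Any diffeomorphism $\psi$ that preserves the $\kappa_\lambda$ satisfies $\ell\circ\psi=\ell$ and $V\circ\psi=V$.

The matrix $D\ell(w)$ has a density, so it is almost surely invertible. Then $\psi(w)$ lies in the set $E$ of points $w'$ at which $\ell(w')=\ell(w)$ and $D\ell(w')$ is invertible. By the inverse function theorem, $E$ is countable. It does not depend on $\eta_B$, which changes $\ell$ only by a constant.

Now condition on the $\xi_{\lambda,B}$ as well. For each $w'\in E\setminus\{w\}$, the difference $\log V(w')-\log V(w)$ is a constant plus $\eta_B(w)-\eta_B(w')$, so it is almost surely nonzero. Almost surely, then, every such $\psi$ fixes $w$. We apply this to a countable dense set of pairs $(v,w)$ in every block and conclude by continuity. □

### A.4 Proof of Lemma 3.2

Let $\chi\circ S_t=\chi$.

(a) The leaves are lines, and $S_t$ is increasing on each because $\det DS_t>0$. Take a line as in the statement, and a maximal interval on it without fixed points. This interval has a finite endpoint, and all its points converge to that endpoint under iteration of $S_t$ or of its inverse. So $\chi$ is constant on the interval. These intervals are dense in the line, and these lines are dense. Hence $\partial_i\chi=0$ everywhere.

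(b) On each leaf, $\chi$ equals its value at the attracting point.

(c) Since one is not an eigenvalue, the fixed point continues analytically to the nearby leaves $w$. Let $A(w)$ be the differential of $S_t$ along the leaf at that point. On homogeneous polynomials of degree $d\ge1$, consider the linear map $P\mapsto P\circ A(w)-P$. Its eigenvalues are the $d$-fold products of eigenvalues of $A(w)$, minus one. Its determinant is analytic in $w$ and nonzero at the given leaf.

For almost every nearby $w$, these maps are thus injective for all $d$. On such a leaf, the lowest nonconstant Taylor term of $\chi$ would lie in a kernel, so there is none. Hence $\partial_i\chi$ vanishes on a set of positive measure for $i\in I_t$, and by analyticity everywhere. □

### A.5 Proof of Theorem 3.2

Since the models agree, the triangular map $\Phi_t=G_t'\circ G_t^{-1}$ carries $q_\lambda$ to $q_\lambda'$ for every $\lambda$. So $\Phi_0^{-1}\circ\Phi_t$ preserves every $q_\lambda$, and it is the identity by Assumption 4. Writing $\Phi=\Phi_0$, we get

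$$G_t'=\Phi\circ G_t\qquad\text{for all }t.\tag{3}$$

Let $\chi_j$ be the $j$-th component of $\Phi$. It is analytic if all mechanisms are. If $j\notin I_t'$, then (3) gives $\chi_j\circ G_t=\chi_j\circ G_0$, that is, $\chi_j\circ S_t=\chi_j$. By Assumption 5,

$$j\notin I_t',\ i\in I_t\quad\Longrightarrow\quad\partial_i\chi_j\equiv0.\tag{4}$$

As $D\Phi(0)$ is invertible, there is a permutation $\pi$ with $\partial_{\pi(j)}\chi_j(0)\ne0$ for all $j$. By (4), $\pi^{-1}(I_t)\subseteq I_t'$, and so $|I_t'|\ge|I_t|$.

If $M'$ has no more shifts than $M$, then $I_t'=\pi^{-1}(I_t)$ for all $t$. Let $i\ne\pi(j)$. Assumption 6 gives a regime with $i\in I_t$ and $\pi(j)\notin I_t$. Then $j\notin I_t'$, and $\partial_i\chi_j\equiv0$ by (4). So $\chi_j$ depends only on $u_{\pi(j)}$. By Lemma A.1, $\Phi$ acts coordinatewise and is increasing. With (3), this is equivalence. □

### A.6 Proofs of Corollaries 3.1 and 3.2

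For Corollary 3.1, count each variable as its own descendant. Let $D_t$ be the set of variables whose marginal in regime $t$ differs from the baseline in some hidden regime. The non-descendants of the target form a closed subsystem that does not change. By faithfulness, $D_t$ is therefore the set of descendants of the target.

Since every variable is targeted, $X_j$ is a descendant of $X_i$ if and only if every $D_t$ that contains $i$ also contains $j$. Agreeing models in the class thus have the same ancestral relation and respect the same blocks. They have the same number of shifts, and Assumption 6 holds. Theorem 3.2 applies.

The first claim of Corollary 3.2 is Theorem 3.2 with Lemma 3.1(c) for a single block. Assumption 6 says that none of the $n$ sets $\{t:i\in I_t\}$ contains another. By Sperner's theorem, the largest such family of subsets of a $k$-set has $\binom{k}{\lfloor k/2\rfloor}$ members. The last claim is a union bound over ordered pairs. □

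### A.7 Proof of Proposition 3.1

Let $\Phi(u)=u+\epsilon\chi(u)e_j$, which is a diffeomorphism for small $\epsilon$. Put $G_t'=\Phi\circ G_t$, and let $q_\lambda'$ be the image of $q_\lambda$ under $\Phi$. All distributions of $X$ are unchanged.

The Jacobians $DG_t$ are bounded, so $DG_t'$ is uniformly within $O(\epsilon)$ of $DG_t$. Their diagonals are bounded away from zero. For small $\epsilon$, Assumptions 1 and 2 therefore hold with a slightly larger $L$.

Only equation $j$ has changed. If $j\notin I_t$, then $\chi\circ G_t=\chi\circ G_0$, so $j\notin I_t'$. Finally, $g_j'^0$ is not a function of $g_j^0$ alone. □

### A.8 Proof of Theorem 3.3

Fix the group with target $i$ in $M$, and let $j=\tau(i)$ be its target in $M'$. Below, $t$ ranges over this group and the baseline, with $a_0=1$ and $b_0=0$. Put

$$\Phi=G_0'\circ G_0^{-1},\qquad Y=\Phi_{-j},\qquad\psi_t=\Phi^{-1}\circ G_t'\circ G_t^{-1},$$

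where $\Phi_{-j}$ omits the $j$-th component.

*Step 1: the competitor leaves the same unit unaffected.* Since the models agree, $\psi_t$ preserves $q_0$ and $q_1$. It also preserves orientation. So it preserves $r$ and the form $\omega=q_0\,du_1\wedge\dots\wedge du_n$. Since $G_t'$ and $G_0'$ differ only in component $j$,

$$Y\circ\psi_t=Y\circ S_t^{-1}=:Y_t .\tag{5}$$

The ratio $r'=q_1'/q_0'$ satisfies $r=r'\circ\Phi$, and $\partial_jr'$ never vanishes. So $(r,Y)$ is an injective local diffeomorphism. It takes the same value at $\psi_t(u^*)$ and at $u^*$, and hence $\psi_t(u^*)=u^*$.

*Step 2: conservation of mass.* We work near $u^*$ in the coordinates $(h,y)$, in which $u^*$ is the origin. As $(h,Y)$ are also local coordinates, $Y(0,\cdot)$ is a local diffeomorphism. Replacing $Y$ by $Y(0,\cdot)^{-1}\circ Y$ preserves (5) locally, so we may assume $Y(0,y)=y$.

Write $\omega=\nu(h,Y)\,dh\wedge dY_{(1)}\wedge\dots\wedge dY_{(n-1)}$, where the $Y_{(s)}$ are the components of $Y$ and $\nu$ is smooth and nonzero. Pulling back by $\psi_t$ and using (5) shows that

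$$\nu(h,Y_t)\,\det\partial_yY_t\quad\text{does not depend on }t.\tag{6}$$

*Step 3: all Taylor coefficients of $Y-y$ vanish.* Suppose not, and let $\xi$ be the lowest nonzero homogeneous Taylor term of $Y-y$, of degree $d\ge1$. Since $Y(0,y)=y$, we can write

$$\xi(h,y)=\sum_{l=1}^Kh^l\xi_l(y),\qquad\xi_K\ne0,$$

with polynomial maps $\xi_l$ into $\mathbb R^{n-1}$. Put $\xi_0=0$, and let $O(d)$ denote terms that vanish to order at least $d$ at the origin. Then

$$Y_t=y+\xi(a_th+b_t\cdot y,\,y)+O(d+1).$$

It follows that $\nu(h,Y_t)=\nu(h,y)+O(d)$ and $\det\partial_yY_t=1+\Delta_t+O(d)$, where

$$\Delta_t=\sum_{l=1}^K\Big[(a_th+b_t\cdot y)^l\operatorname{div}\xi_l+l\,(a_th+b_t\cdot y)^{l-1}\,b_t\cdot\xi_l\Big]$$

is the divergence in $y$ of $\xi(a_th+b_t\cdot y,y)$. For $d\ge2$, the other terms of the determinant have order at least $2(d-1)\ge d$. For $d=1$, the matrix $\partial_yY_t(0)$ is a rank-one update of the identity, and the formula holds as well.

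The polynomial $\Delta_t$ is homogeneous of degree $d-1$. So (6) gives $\Delta_t=\Delta_0$ for all $t$.

The coefficient of $h^K$ in $\Delta_t$ is $a_t^K\operatorname{div}\xi_K$. By non-degeneracy, some $a_t\ne1$, and so $\operatorname{div}\xi_K=0$. The coefficient of $h^{K-1}$ is then $a_t^{K-1}(\operatorname{div}\xi_{K-1}+K\,b_t\cdot\xi_K)$. Comparing it with the baseline gives, for all $n$ regimes of the group,

$$K\,b_t\cdot\xi_K+\big(1-a_t^{-(K-1)}\big)\operatorname{div}\xi_{K-1}=0 .$$

If $K\ge2$, non-degeneracy with $l=K-1$ gives $\xi_K=0$. If $K=1$, the second term vanishes. Non-degeneracy also implies that the $b_t$ span $\mathbb R^{n-1}$, so again $\xi_K=0$. This is a contradiction.

*Step 4: conclusion.* By Step 3, $\partial_hY$ vanishes to infinite order at the origin. The same holds for the original $Y$. Varying $h$ at fixed $y$ varies $u_i$ alone, so $\partial_i\Phi_{-j}$ vanishes to infinite order at $u^*$. As $\Phi$ is analytic, $\partial_i\Phi_{-j}\equiv0$.

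This holds for every group, so column $i$ of $D\Phi$ is zero outside row $\tau(i)$. Since $D\Phi$ is invertible, $\tau$ is a permutation, and component $\tau(i)$ of $\Phi$ depends only on $u_i$. By Lemma A.1, $\tau=\mathrm{id}$, and $\Phi$ acts coordinatewise and is increasing.

For $t$ in the group of $i$, equation (5) now says that $\psi_t$ preserves $u_{-i}$ everywhere. It also preserves $r$, which is strictly monotone in $u_i$. So $\psi_t=\mathrm{id}$, that is, $G_t'=\Phi\circ G_t$. □

### A.9 Proof of Proposition 3.2

With $S=G_{t'}\circ G_t^{-1}$, the affinity of $(\lambda,t)$ and $(\lambda',t')$ is $\int\sqrt{q_\lambda\,S^*q_{\lambda'}}$.

*Genericity.* Take two pairs whose affinities must differ, and let $\Delta$ be the difference of these affinities. It is $L^1$-continuous in the densities. We first find densities, not necessarily positive, with $\Delta\ne0$.

Suppose the pairs involve different sets of hidden regimes. Then some $q_\lambda$ enters only one of the affinities, and that affinity is not constant in $q_\lambda$. If its other hidden regime is $\lambda'\ne\lambda$, it equals one only for $q_\lambda=S^*q_{\lambda'}$. If $\lambda'=\lambda$, then $S\ne\mathrm{id}$. The affinity is then zero for a density concentrated near a point that $S$ moves, and positive for a positive density.

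Suppose instead that the pairs involve the same two hidden regimes and maps $S\ne S'$. Concentrate $q_\lambda$ near a point where the maps differ, and let $q_{\lambda'}$ be its image under $S$. The two affinities are one and zero.

Now condition on all fields except the $\xi_{\lambda,B}$ with $B=\{1,\dots,n\}$. For a positive smooth density $q$, the densities proportional to $qe^\phi$ with $\phi\in C_c^\infty$ are $L^1$-dense among all densities. So $\Delta\ne0$ for some finitely supported real coefficient sequences. As $\Delta$ is analytic in any finitely many coefficients, we can take these in $[-1,1]$.

The tails of the series are uniformly small. Hence there is an $s$ such that, for all values of the coefficients beyond index $s$, $\Delta$ is a nonzero analytic function of the remaining ones. By Fubini's theorem, $\Delta\ne0$ almost surely. There are only finitely many pairs.

*Recovery.* By faithfulness, each set in the statement is a class, and it covers $2(k+1)$ contexts. A class that involves only one hidden regime covers at most $k+1$.

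Any other class consists of pairs $(\lambda,t),(\lambda',t')$ with fixed $\lambda\ne\lambda'$ and $G_{t'}=S\circ G_t$ for a fixed $S\ne\mathrm{id}$. If it covered $2(k+1)$ contexts, composition with $S$ would permute the maps $G_t$. Then $S$ would have finite order and equal $S_t$ for some $t\ne0$. Summing a nonnegative bump function over the powers of $S$ would give a nonzero invariant with compact support, contrary to Assumption 5.

So the classes in the statement are exactly those that cover the most contexts. Two distinct contexts share a mechanism regime if and only if they form a pair in one of these classes. Since $N\ge3$, they share a hidden regime if and only if they are covered by the same ones. □
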